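# The Rounding Floor of the Standard Binomial Sampler: Tight Bounds at Logarithmic Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar, Chakraborty and Meel (CAV 2025) showed that rounding to $\beta$ bits moves the standard Binomial sampler by $O(n\beta2^{-\beta})$ in statistical distance. They left tightness open. We prove a matching lower bound for $\beta=O(\log n)$, with no probabilistic model of rounding. We assume real uniform inputs, $p\le 1/2$, and a hat that dominates the target by a constant margin.

Let $\Delta=\Theta(n\log n\,2^{-\beta})$ be the floating-point spacing near $\log\lfloor n-np\rfloor!$. Suppose that $np$ is large and that $\Delta$ lies between $(np)^{-O(1)}$ and a small constant. Then the distance is $\Omega(\Delta)$ for every deterministic log-factorial routine of small absolute error, even one tuned to the instance. For $p$ bounded away from $1/2$, the best constant as $\Delta\to0$ is exactly $1/8$. For each mean $np\ge1$, the bound $\Omega(\Delta)$ holds for most $n$.

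We also analyze the DNF counter APSEst, with its threshold enlarged by a constant factor. Suppose that clauses have at most $n$ solutions, the formula has at most $n^2$, and log-factorials are accurate to working precision. Then $\log_2(n\log n/\xi)+O(1)$ bits suffice for tolerance $\xi$, independently of the confidence and the number of clauses. For each small $\xi$ and infinitely many $n$, a constant number of bits fewer makes the counter wrong with high probability.

## 1 Introduction

A randomized algorithm is proved correct for ideal distributions, but it runs on samples produced in floating-point arithmetic. Carrying the proof over to the program requires a bound on the error of the sampler. That bound then determines the precision at which the program has to run.

Sarkar, Chakraborty and Meel [15] gave such a bound for BinSamp, their abstraction of the transformed rejection sampler [6] found in standard libraries. For $\beta\ge\max(2\lceil\log_2n\rceil,\lceil-\log_2p\rceil)$, they bound its statistical distance from the Binomial distribution by $O(n\beta2^{-\beta})+15\zeta$, where $\zeta$ is the error of the Lanczos factorial approximation. Their proof treats one of the rounding errors as uniformly distributed. They then sum the bound over the calls made by the DNF counter APSEst [10], and they list tighter bounds as future work.

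We ask: *how much of this error is really present, and how much could a better analysis or a better log-factorial routine remove?*

Ordinary error analysis cannot answer this, because it only bounds errors from above. Rounding errors are deterministic and may cancel. An error shared by all outcomes disappears when the output is normalized, and a routine could be designed so that one error offsets another. We use a property that survives all such cancellation. The computed value of $\log\binom nk$ always lies on a grid of spacing $\Delta=\Theta(n\log n\,2^{-\beta})$, while the true values cannot stay close to any translate of that grid.

Our first contribution is a tight bound for the sampler, in the model of Section 5.1. If $np$ is large and $\Delta\ge(np)^{-O(1)}$, the distance is $\Omega(\Delta)$ for every admissible hat and routine (Theorem 1). In particular, the rounding term of [15] has the right order whenever $\beta=\Theta(\log n)$ and $np\ge n^{\Omega(1)}$. For $p$ bounded away from $1/2$ we obtain the optimal constant, $1/8$. An example shows that this constant fails at $p=1/2$. Theorem 2 extends the lower bound to every mean $np\ge1$, for most $n$. The matching upper bound needs no assumption on the distribution of errors.

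Our second contribution concerns applications. In the range of Theorem 1, and with an accurate routine, $m$ independent samples have joint distance $\Theta(\min(1,\sqrt m\,\Delta))$. So the sum over calls in [15] can be improved by a factor $\sqrt m$, and in general by no more. For APSEst the errors do not accumulate at all, because they can be charged once to the tolerance. We also construct formulas on which the rounding error becomes a bias in the count. Together these two results locate the precision that the counter needs up to $O(1)$ bits, for each small tolerance and infinitely many clause sizes (Theorem 3).

*Organisation.* Section 2 fixes notation and Section 3 reviews earlier work. Section 4 relates the error of one call to that of many calls. Section 5 analyzes the sampler, Section 6 treats DNF counting, and Section 7 discusses limitations.

## 2 Preliminaries

Logarithms are natural unless a base is shown. We write $\mathsf b=\mathsf b_{n,p}$ for the Binomial distribution, $\mu=np$ for its mean, $X$ for a sample from it, and $d_{TV}$ for statistical distance. For real $y$, let $\langle y\rangle\in[-\frac12,\frac12)$ be $y$ minus a nearest integer, and let $\|y\|=|\langle y\rangle|$. The function $\|\cdot\|$ satisfies the triangle inequality.

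The letters $c,C$ denote positive constants that may change between occurrences. They and all implied constants may depend on the parameters declared fixed, such as $A$ and $K$ below.

### 2.1 Multiple-precision Arithmetic

Let $\mathbb F$ be the set of binary floating-point numbers with $\beta$-bit significands and unbounded exponents, and put $\varepsilon=2^{-\beta}$. The operations $\oplus,\ominus,\otimes$ round to nearest, with relative error at most $\varepsilon$. For $2^{i-1}\le y<2^i$, put $\mathrm{ulp}(y)=2^{i-\beta}$, so that $\varepsilon y<\mathrm{ulp}(y)\le2\varepsilon y$.

We use two exact properties. Every element of $\mathbb F$ that is at least $y$ is a multiple of $\mathrm{ulp}(y)$. Rounding a multiple of a power of two gives a multiple of the same power of two.

### 2.2 Binomial Coefficients

Let $p\le1/2$ and $\mu\ge1$, and fix $R$. For large $n$, Stirling's formula gives

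$$\max_k\mathsf b(k)\le C\mu^{-1/2},\qquad \mathsf b(k)\ge c\mu^{-1/2}\quad\text{for }\mu\le k\le\mu+R\sqrt\mu. \tag{1}$$

Define $B(x)=\log\Gamma(n+1)-\log\Gamma(x+1)-\log\Gamma(n-x+1)$, so that $B(k)=\log\binom nk$. For fixed $r\ge2$, the $r$-th derivative of $\log\Gamma(x)$ is asymptotic to $(-1)^r(r-2)!\,x^{1-r}$. Hence, as $\mu\to\infty$ and uniformly for $|x-\mu|\le R\sqrt\mu$,

$$B^{(r)}(x)=-(r-2)!\,\mu^{1-r}\left((-1)^r+\Big(\frac p{1-p}\Big)^{r-1}+o(1)\right). \tag{2}$$

### 2.3 Exponential Sums

We use van der Corput's derivative test.

**Lemma 1 ([16, Theorem 5.13]).** *Fix $r\ge2$ and $R\ge1$, and put $\gamma=1/(2^r-2)$. Let $f$ be a real $C^r$ function on an interval $I$ of length $\ell\ge1$, with $0<\Lambda\le|f^{(r)}|\le R\Lambda$ on $I$. Then*

$$\Big|\sum_{k\in I\cap\mathbb Z}e^{2\pi if(k)}\Big|\le C\ell\left(\Lambda^{\gamma}+\big(\ell^{\,4-2^{3-r}}\Lambda\big)^{-\gamma}\right).$$

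## 3 Related Work

The closest work is [15], which proves upper bounds only. Loader [9] showed that computing Binomial probabilities from log-factorials loses accuracy for large $n$, and gave a stable formula. The cancellation behind our result is therefore well known. We are not aware of a published lower bound on the resulting statistical distance. Exact Binomial samplers, such as that of [3], use different algorithms.

Monahan [13] studied the effect of finite precision on random variates, and Mironov [12] exploited it to attack differentially private mechanisms. Saad et al. [14] found the best approximations attainable by limited-precision, entropy-optimal samplers for an explicitly given distribution. Rounding errors have also been analyzed for random inputs [2], and bounded from below under assumptions on their behavior [4].

Our tools are classical. Difference arguments are standard for integer points near curves [7], and Brisebarre, Hanrot and Robert [1] applied exponential sums to the correct rounding of functions. Square-root accumulation of small relative errors is known from lattice cryptography [11], and Kontorovich [8] proved a general converse for product distributions. Section 6 adapts the level-by-level analysis of [10].

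## 4 Statistical Distance over Many Calls

Both parts of the next lemma are known in substance [8, 11]. We include short proofs.

**Lemma 2.**

*(i) Suppose that an algorithm makes at most $m$ adaptive sampler calls. Suppose that the ideal law $\mathsf p$ and the actual law $\mathsf q$ of each call satisfy $|\log(\mathsf q/\mathsf p)|\le\eta\le1$. Then the ideal and actual output laws are at distance at most $\eta\sqrt m$.*

*(ii) If $d_{TV}(\mathsf p,\mathsf q)=d$, then $d_{TV}(\mathsf p^{\otimes m},\mathsf q^{\otimes m})\ge\frac17\min(1,d\sqrt m)$.*

*Proof.* (i) Put $x=\log(\mathsf q/\mathsf p)$. The relative entropy of one call is $\mathbb E_{\mathsf p}[e^x-1-x]\le\eta^2$. Apply the chain rule and Pinsker's inequality.

(ii) First let $d\sqrt m\le1$. Take an event whose probabilities under the two laws differ by $d$, and count its occurrences. If its probability is $a$, the characteristic function of the count at $t=m^{-1/2}$ is $\phi_a^m$, where $\phi_a=1-a+ae^{it}$.

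Since $|\phi_a|^2\ge1-t^2/4$, we have $|\phi_a^m|\ge0.86$ and

$$\partial_a\arg\phi_a=\sin t/|\phi_a|^2\in[0.84t,\,4t/3].$$

So the arguments of the two characteristic functions differ by between $0.84d\sqrt m$ and $4/3$. Their values therefore differ by at least $0.45d\sqrt m$, and the statistical distance is at least half of that. If $d\sqrt m>1$, use only the first $\lfloor d^{-2}\rfloor\ge d^{-2}/2$ samples. ∎

## 5 Analysis of the Standard Binomial Sampler

### 5.1 The Sampling Algorithm

We write $Q$ for the inverse distribution function of the hat, $\widehat Q$ for its computed value, and $\alpha$ for the rejection rate. In the notation of [15], $Q=\mathcal H^{-1}$ and $Q'=\mathsf h^{-1}$. Let $l_j\in\mathbb F$ be the value returned by the log-factorial routine on input $j$.

> **Algorithm 1: BinSamp$(n,p)$** [15]. Repeat:
>
> 1. Draw independent uniform reals $u\in(-\frac12,\frac12)$ and $v\in(0,1)$.
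> 2. Set $k\gets\lfloor\widehat Q(u)\rfloor$. Start again if $k\notin\{0,\dots,n\}$.
> 3. Set $s(k)\gets(l_n\ominus l_k)\ominus l_{n-k}$.
> 4. From left to right, compute
> $$y\gets s(k)\oplus\big(k\otimes\mathsf{Log}(p)\big)\oplus\big((n-k)\otimes\mathsf{Log}(1-p)\big)\oplus\mathsf{Log}(Q'(u))\ominus\mathsf{Log}(\alpha).$$
> 5. Return $k$ if $\mathsf{Log}(v)\le y$.

We denote the output law by $\tilde{\mathsf b}$. Fix a constant $A\ge2$. An implementation is *admissible* if its subroutines are deterministic and the following conditions hold.

- **Parameters.** We have $2^{-2\beta}\le p\le1/2$ and $n\beta\varepsilon\le c_0$, where $c_0=c_0(A)$ is sufficiently small.
- **Hat.** The function $Q$ is increasing and $C^1$, and its range contains $(0,n+1)$. We have $1\le\alpha\le A$ and $\mathsf b(\lfloor Q(u)\rfloor)Q'(u)\le e^{-1/A}\alpha$. Also $|\log Q'(u)|\le A\beta$ whenever $-1\le Q(u)\le n+2$.
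- **Elementary functions.** We have $|\widehat Q(u)-Q(u)|\le A\varepsilon(|Q(u)|+n)$. Each computed $\mathsf{Log}(x)$ is within $A\varepsilon(\beta+|\log x|)$ of $\log x$, including any error made in evaluating $x$.
- **Log-factorials.** The error $\omega=\max_{j\le n}|l_j-\log j!|$ is at most $1/(10A)$. Otherwise the routine is arbitrary, and it may depend on $n$, $p$ and $\beta$.

The bounds on the elementary functions are relaxed versions of the worst-case bounds in [15]. The Lanczos routine with fixed parameters has $\omega=O(\zeta+n\beta\varepsilon)$.

The margin $e^{-1/A}$ is our addition, and it can be arranged by scaling $\alpha$. It excludes the degenerate case where the hat equals the target and every proposal is accepted. An example of an admissible hat is $Q(u)=\mu+\sigma u/(\frac12-|u|)$ with $\sigma=1+\sqrt\mu$. Here $Q'=2\sigma(1+|Q-\mu|/\sigma)^2$, so a constant $\alpha$ works for all $n$ and $p$.

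### 5.2 Our Findings

For large $n$, define

$$W=\{0\le k\le n:|k-\mu|\le n^{2/3}\},\qquad L=\log\Gamma(n-\mu-n^{2/3}),\qquad\Delta=\mathrm{ulp}(L).$$

Then $\Pr[X\notin W]\le n^{-1/3}$ and $\frac14n\log n\le L\le n\log n$. In particular $\Delta=\Theta(\varepsilon n\log n)$, and $\Delta\le 2c_0\le1/2$.

**Theorem 1.** *Fix an integer $K\ge1$. Consider admissible implementations with $np$ sufficiently large and $\Delta\ge(np)^{-K}$.*

*(a) Every such implementation satisfies*
$$c\Delta\le d_{TV}(\mathsf b,\tilde{\mathsf b})\le C(\Delta+\omega).$$

*(b) Fix $p_0<1/2$. If $p\le p_0$, then, uniformly as $\Delta\to0$,*
$$d_{TV}(\mathsf b,\tilde{\mathsf b})\ge\big(\tfrac18-o(1)\big)\Delta.$$
*If also $\mathrm{ulp}(1.01L)=\Delta$, some log-factorial routine attains $(\frac18+o(1))\Delta$.*

*(c) The constant $1/8$ fails at $p=1/2$. Let $V$ run through powers of two, and take $n=2^V-1$ and $\beta=2V+\log_2V-2$. Then $\Delta\ge(np)^{-2}$, and some routines achieve $\limsup d_{TV}(\mathsf b,\tilde{\mathsf b})/\Delta<1/8$.*

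The next theorem removes the condition that ties $\Delta$ to the mean, at the cost of a small set of exceptional $n$.

**Theorem 2.** *Fix $K$, and let $0<\kappa<1$. Suppose that $\beta\le K\log_2N$, that $N$ is sufficiently large, and that $N\beta\varepsilon$ is sufficiently small, both in terms of $A,K,\kappa$. Let $1\le\mu\le N/2$. For all but $\kappa N$ integers $n\in[N,2N)$, every admissible implementation with $p=\mu/n$ satisfies*
$$d_{TV}(\mathsf b,\tilde{\mathsf b})\ge c\kappa\,\varepsilon n\log n,$$
*where $c$ is an absolute constant.*

Theorem 1(a) and Lemma 2(ii) give the lower bound in the next corollary. The upper bound follows from Lemma 2(i) and Lemma 3 below.

**Corollary 1.** *Under the hypotheses of Theorem 1, if $\omega=O(\Delta)$, then $m$ independent samples have joint distance $\Theta(\min(1,\sqrt m\,\Delta))$. Within this range, the precision needed for a small joint distance $\delta$ is $\log_2(\sqrt m\,n\log n/\delta)\pm O(1)$.*

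The proofs rest on four lemmas.

*The output law.* Put $\mathrm{err}(k)=s(k)-B(k)$. The first lemma separates this error from all the others. On $W$, the others are smaller than $\Delta$ by a factor of order $\log n$.

**Lemma 3.** *For every admissible implementation, there is a number $\theta$ such that, for $0\le k\le n$,*
$$\tilde{\mathsf b}(k)=\mathsf b(k)\exp\big(\mathrm{err}(k)+\rho(k)-\theta\big),\qquad|\rho(k)|\le C\varepsilon\big(n+\beta+\beta|k-\mu|\big).$$
*Moreover, $|\mathrm{err}(k)|\le1/6$ and*
$$\eta:=\max_k|\log(\tilde{\mathsf b}(k)/\mathsf b(k))|\le6\omega+Cn\beta\varepsilon\le1/3.$$

*The grid.* We measure how far $B$ stays from every translate of a grid of spacing $1/\lambda$ by

$$D(\lambda)=\inf_{\vartheta\in\mathbb R}\sum_{k\in W}\mathsf b(k)\,\|\lambda B(k)-\vartheta\|.$$

This quantity does not depend on the implementation.

**Lemma 4.** *Let $n$ be large, let $\beta\le n^{1/3}$, and let $1/\lambda\le\Delta$ be a power of two. Every admissible implementation satisfies*
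$$d_{TV}(\mathsf b,\tilde{\mathsf b})\ge\frac{1-\Delta}{2\lambda}D(\lambda)-Cn\varepsilon.$$

**Lemma 5.** *Suppose that $\mu\to\infty$, $\Delta\to0$, $\beta=O(\log n)$ and $\mathrm{ulp}(1.01L)=\Delta$. Let $\vartheta\in[0,1)$ and $Y=\langle B(X)/\Delta-\vartheta\rangle$. There is a log-factorial routine with which every admissible implementation has*
$$d_{TV}(\mathsf b,\tilde{\mathsf b})=\tfrac12\Delta\big(\mathbb E|Y-\mathbb EY|+o(1)\big).$$

**Lemma 6.** *Fix an integer $K\ge1$, and let $p\le1/2$.*

*(i) If $\mu$ is sufficiently large and $1\le\lambda\le\mu^K$, then $D(\lambda)\ge c$.*

*(ii) If $p\le p_0<1/2$, $\lambda\le\mu^K$ and $\lambda\to\infty$, then $\lambda B(X)$ modulo $1$ converges to the uniform distribution.*

*(iii) Let $\lambda\le N^K$, with $N$ and $\lambda$ sufficiently large in terms of $K$ and $\kappa$. Let $1\le\mu\le N/2$ and $p=\mu/n$. Then $D(\lambda)\ge c\kappa$, with $c$ absolute, for all but $\kappa N$ integers $n\in[N,2N)$.*

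### 5.3 Detailed Technical Analysis

We first deduce the theorems from the lemmas.

*Proof of Theorem 1.* Since $2^\beta\le2L/\Delta\le n^{K+2}$, we have $\beta=O(\log n)$. Thus $n\beta\varepsilon=O(\Delta)$ and $n\varepsilon=O(\Delta/\log n)$. Take $\lambda=1/\Delta$.

(a) The lower bound follows from Lemmas 4 and 6(i). The upper bound follows from the bound on $\eta$ in Lemma 3.

(b) Take any sequence of instances with $\Delta\to0$. This forces $\mu\to\infty$. The functions $\|\cdot-\vartheta\|$ are $1$-Lipschitz and have mean $1/4$ on the circle. So Lemma 6(ii) gives $D(\lambda)\to1/4$, and Lemma 4 gives the lower bound.

For attainment, use Lemma 5 with $\vartheta=0$. The variable $Y$ becomes uniform on $[-\frac12,\frac12]$, so $\mathbb E|Y-\mathbb EY|\to1/4$.

(c) Here $L=(\log2+o(1))V2^{V-1}$. Hence $\Delta=\mathrm{ulp}(1.01L)=2/(n+1)$. Put $j=k-n/2$, and apply

$$\log\Gamma(x+\tfrac12)=x\log x-x+\tfrac12\log2\pi-\frac1{24x}+O(x^{-3})$$

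at $x=(n+1)/2\pm j$. For $j=O(\sqrt n)$ this gives

$$\frac{B(k)}\Delta=C_n-j^2-\frac{2j^4}{3(n+1)^2}+o(1),$$

where $C_n$ does not depend on $k$. Since $n$ is odd, $j^2\equiv1/4\pmod1$. Choose $\vartheta\equiv C_n-1/4\pmod 1$ in Lemma 5. By the central limit theorem, with $G$ standard normal,

$$\tfrac12\mathbb E|Y-\mathbb EY|\le\mathbb E|Y|\longrightarrow\mathbb E\|G^4/24\|<\mathbb E[G^4/24]=\tfrac18.\qquad∎$$

*Proof of Theorem 2.* Take $1/\lambda=\mathrm{ulp}(\frac14N\log N)$. This is a power of two, and it is at most $\Delta$ for every $n\in[N,2N)$. The hypotheses make $\lambda$ large and at most $N^K$. By Lemmas 4 and 6(iii), the distance is at least $c\kappa\varepsilon N\log N-Cn\varepsilon$ outside the exceptional set. The second term is negligible for large $N$. ∎

#### The Output Law

*Proof of Lemma 3.* Since $n<2^\beta$, the integers $k$ and $n-k$ lie in $\mathbb F$, and $\log n\le\beta$. Step 3 gives

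$$|\mathrm{err}(k)|\le3\omega+Cn\beta\varepsilon\le1/6,$$

so $|s(k)|\le n+1$. Put $w=n+\beta+\beta|k-\mu|$, and note that $w\le3n\beta$.

*Proposal.* Let $U_k=\{u:\lfloor\widehat Q(u)\rfloor=k\}$. If $Q(u)$ or $\widehat Q(u)$ lies in $[0,n+1]$, the two differ by at most $\nu=Cn\varepsilon<1/4$. Hence

$$\{u:k+\nu<Q(u)<k+1-\nu\}\subseteq U_k\subseteq\{u:k-\nu\le Q(u)\le k+1+\nu\}. \tag{3}$$

The integral of $Q'$ is $1-2\nu$ over the first set and at most $1+2\nu$ over the last.

*Acceptance.* Let $u\in U_k$. Let $\tau_1,\tau_2=O(\beta\varepsilon)$ be the errors in $\mathsf{Log}(p)$ and $\mathsf{Log}(1-p)$. Then

$$k\tau_1+(n-k)\tau_2=\theta_0+O(\varepsilon w),\qquad\theta_0=\mu\tau_1+(n-\mu)\tau_2=O(n\beta\varepsilon).$$

We have $k|\log p|\le n+2\beta|k-\mu|$, so every term and partial sum in step 4 is $O(w)$. Therefore $|y|=O(w)$ and

$$y=\log\big(\mathsf b(k)Q'(u)/\alpha\big)+\mathrm{err}(k)+\theta_0+O(\varepsilon w).$$

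The event $\mathsf{Log}(v)\le y$ lies between the two events $\log v\le y\pm C\varepsilon w$. Its probability is therefore

$$\min\Big(1,\ \frac{\mathsf b(k)Q'(u)}\alpha\exp\big(\mathrm{err}(k)+\theta_0+O(\varepsilon w)\big)\Big).$$

The exponent is at most $3/(10A)+Cc_0\le1/A$. By the margin, the minimum equals its second argument on the first set in (3). It is at most its second argument on all of $U_k$.

*Normalization.* Integrating over $U_k$ shows that one iteration returns $k$ with probability

$$\alpha^{-1}\mathsf b(k)\exp\big(\mathrm{err}(k)+\theta_0+\rho(k)\big),\qquad\rho(k)=O(\varepsilon w).$$

This gives the stated formula, with $e^\theta=\mathbb E\exp(\mathrm{err}(X)+\rho(X))$. Thus $|\theta|\le\max|\mathrm{err}+\rho|\le3\omega+Cn\beta\varepsilon$, and the bound on $\eta$ follows. ∎

#### The Grid

*Proof of Lemma 4.* For $k\in W$ we have $\log(n!/k!)\ge\log(n-k)!\ge L+2$. So $l_n\ominus l_k$ and $l_{n-k}$ are elements of $\mathbb F$ that are at least $L$. By Section 2.1 both are multiples of $\Delta$, and so is $s(k)$. In particular $\lambda s(k)\in\mathbb Z$.

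Put $d_k=\|\lambda B(k)+\lambda\theta\|/\lambda$, which is at most $\Delta$, and put $x_k=\log(\tilde{\mathsf b}(k)/\mathsf b(k))$. On $W$ we have $\rho=O(n\varepsilon)$, so Lemma 3 gives $|x_k|\ge d_k-Cn\varepsilon$. The function $1-e^{-x}$ is increasing and $1$-Lipschitz for $x\ge0$. Therefore

$$|e^{x_k}-1|\ge1-e^{-|x_k|}\ge1-e^{-d_k}-Cn\varepsilon\ge(1-\Delta)d_k-Cn\varepsilon.$$

Multiply by $\mathsf b(k)/2$ and sum over $W$. ∎

*Proof of Lemma 5.* Let

$$s^*(k)=B(k)-\vartheta\Delta-\Delta\langle B(k)/\Delta-\vartheta\rangle.$$

This is a multiple of $\Delta$ of magnitude less than $L$, so it lies in $\mathbb F$.

Start with correctly rounded log-factorials. For $k\in W$ with $0<k<n/2$, redefine

$$l_{n-k}=(l_n\ominus l_k)-s^*(k).$$

The new value is a multiple of $\Delta$ within $O(\Delta)$ of $\log(n-k)!$. It lies in $[L,1.01L]$, and hence in $\mathbb F$. So $\omega=O(\Delta)$, and $s(k)=s^*(k)$ for these $k$.

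If $k\in W$ and $k>n/2$, then $n-k\in W$ as well. In this case $l_k$, $l_{n-k}$, $l_n-l_k$ and $l_n-l_{n-k}$ are all multiples of $\Delta$ in $[L,1.01L]$. The subtractions are then exact, so $s(k)=s(n-k)=s^*(k)$.

It follows that $s(X)=s^*(X)$ with probability $1-o(1)$. Both $\mathrm{err}$ and $\rho$ are $O(\Delta)$ everywhere, and $\rho=o(\Delta)$ on $W$. Expanding the exponential in Lemma 3 gives

$$d_{TV}(\mathsf b,\tilde{\mathsf b})=\tfrac12\mathbb E\big|\mathrm{err}(X)-\mathbb E\,\mathrm{err}(X)\big|+o(\Delta).$$

Finally, $\mathrm{err}(X)=-\Delta(\vartheta+Y)$ with probability $1-o(1)$. ∎

#### Binomial Coefficients Avoid the Grid

*Proof of Lemma 6(i).* We use only even derivatives, because by (2) the odd ones can vanish near $p=1/2$. There are constants $c_1,c_2>0$ such that

$$c_1\mu^{1-r}\le|B^{(r)}(x)|\le c_2\mu^{1-r}$$

for even $r$ with $2\le r\le K+3$ and for $|x-\mu|\le(K+4)\sqrt\mu$.

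Let $r\ge2$ be the least even integer with $c_2\lambda\mu^{1-r}\le1/2$. For large $\mu$ we have $r\le K+3$. Let $h$ be the largest integer in $[1,\sqrt\mu]$ with $c_2\lambda\mu^{1-r}h^r\le1/2$. We claim that

$$\lambda\mu^{1-r}h^r\ge c. \tag{4}$$

If $h+1\le\sqrt\mu$, this follows from the maximality of $h$, since $h+1\le2h$. Otherwise $h\ge\sqrt\mu/2$, and the left side of (4) is at least $2^{-r}\lambda\mu^{1-r/2}$. For $r=2$ this is at least $1/4$. For $r\ge4$, the minimality of $r$ gives $2c_2\lambda>\mu^{r-3}\ge\mu^{r/2-1}$. This proves (4).

Take any $\vartheta$ and any integer $k\in[\mu,\mu+\sqrt\mu]$. By the mean value theorem for finite differences, some $x\in[k,k+rh]$ satisfies

$$\sum_{i=0}^r(-1)^{r-i}\binom ri\big(\lambda B(k+ih)-\vartheta\big)=\lambda h^rB^{(r)}(x).$$

The right side has absolute value in $[c,1/2]$. Since the coefficients on the left are integers,

$$\sum_{i=0}^r\binom ri\|\lambda B(k+ih)-\vartheta\|\ge c.$$

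Summing over $k$ gives

$$2^r\sum_{\mu\le k\le\mu+(r+1)\sqrt\mu}\|\lambda B(k)-\vartheta\|\ge c\lfloor\sqrt\mu\rfloor.$$

All these $k$ lie in $W$, and by (1) each has probability at least $c\mu^{-1/2}$. ∎

*Proof of Lemma 6(ii).* By Weyl's criterion, it suffices to show that $\mathbb Ee^{2\pi ih\lambda B(X)}\to0$ for each fixed integer $h\ne0$. Fix $R$, and consider the interval $|x-\mu|\le R\sqrt\mu$, of length $\ell=2R\sqrt\mu$. Since $p\le p_0$, equation (2) lets us apply Lemma 1 to $h\lambda B$ with $\Lambda=\Theta(\lambda\mu^{1-r})$, for any fixed $r\ge2$.

- If $\lambda\le\mu^{3/4}$, take $r=2$. Then $\Lambda\to0$ and $\ell^2\Lambda=\Theta(\lambda)\to\infty$.
- Otherwise, take the integer $r\in[3,K+2]$ with $\mu^{r-9/4}<\lambda\le\mu^{r-5/4}$. Then $\Lambda=O(\mu^{-1/4})$ and $\ell^3\Lambda=\Omega(\mu^{1/4})$.

The bound in Lemma 1 is nondecreasing in $\ell$. So in both cases the exponential sum over every subinterval is $o(\sqrt\mu)$, uniformly.

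The weights $\mathsf b(k)$ are unimodal and $O(\mu^{-1/2})$. By partial summation, the interval contributes $o(1)$ to the expectation. By Chebyshev's inequality, its complement contributes at most $R^{-2}$. Let $R\to\infty$. ∎

*Proof of Lemma 6(iii).* Let $I$ be the set of integers in $[\mu,\mu+\sqrt\mu]$. It does not depend on $n$. The triangle inequality for consecutive values, together with (1), gives

$$D(\lambda)\ge\frac c{|I|}\sum_{k\in I}\Big\|\lambda\log\frac{n-k}{k+1}\Big\|. \tag{5}$$

Fix $k\in I$, and let $n$ vary over $[N,2N)$. Then $N/3\le n-k\le2N$, so the $r$-th derivative of $\lambda\log(n-k)$ has magnitude $\Theta(\lambda N^{-r})$.

Apply Lemma 1 to each fixed nonzero integer multiple of this function. Use $r=2$ if $\lambda\le N$, and otherwise use the $r\ge3$ with $N^{r-2}<\lambda\le N^{r-1}$. The sums are $o(N)$ as $N,\lambda\to\infty$, uniformly in $k$. So the values are equidistributed modulo $1$, uniformly in $k$.

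Consequently, the fraction of pairs $(n,k)$ whose term in (5) is below $\kappa/5$ is at most $2\kappa/5+o(1)\le\kappa/2$. For all but $\kappa N$ values of $n$, at least half of the terms are therefore at least $\kappa/5$. ∎

## 6 Case Study: DNF Counting

A lower bound on statistical distance shows that some test detects the error. We now determine when the counter studied in [15] is itself affected.

Let $\varphi=\varphi_1\lor\dots\lor\varphi_m$ have $Z$ solutions, and let clause $\varphi_i$ have $n_i\ge1$ solutions. Let $\xi,\delta\in(0,1)$ be the tolerance and the failure probability. Put $T=\lceil C_0\xi^{-2}\log(4m/\delta)\rceil$, which is the threshold of [15] multiplied by a sufficiently large absolute constant $C_0$.

> **Algorithm 2: APSEst** [10, 15]. Start with $p=1$ and an empty bucket. For $i=1,\dots,m$:
>
> 1. Remove all solutions of $\varphi_i$ from the bucket.
> 2. Draw $N_i\gets\mathrm{BinSamp}(n_i,p)$, taking $N_i=n_i$ if $p=1$. Insert $N_i$ distinct uniformly random solutions of $\varphi_i$.
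> 3. While the bucket has more than $T$ elements, halve $p$ and discard each element independently with probability $1/2$.
>
> Output the size of the bucket divided by $p$.

**Theorem 3.** *Suppose that all calls with $1/Z\le p\le1/2$ are admissible. There are constants $c,\xi_0>0$, depending only on $A$, such that the following hold.*

*(a) Suppose that all $n_i\le n$, that $Z\le n^2$, and that $\omega+n\beta\varepsilon\le c\xi$ in these calls. Then the output lies in $(1\pm\xi)Z$ with probability at least $1-\delta$.*

*(b) Fix $\xi\le\xi_0$ and $\delta$, and let $q$ be the integer with $16\xi\le2^{-q}<32\xi$. There are a number $m$ and a set of integers $V$ of density $1/2$ with the following property. Put*
$$n=2^V,\qquad\beta=V+\lfloor\log_2V\rfloor+q.$$
*Let $\varphi$ have $m$ pairwise disjoint clauses with $n$ solutions each. If all calls use the same log-factorial routine, then the output lies outside $(1\pm\xi)Z$ with probability at least $1-\delta$.*

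In (a), the condition $Z\le n^2$ ensures that $1/Z\ge2^{-2\beta}$, as admissibility requires. For routines with $\omega=O(n\beta\varepsilon)$ and for $\xi\ge1/n$, part (a) applies as soon as $\beta\ge\log_2(n\log n/\xi)+C$. For $\xi<1/n$ we have $Z\le T$, and the count is exact. The precision in (b) is $\log_2(n\log n/\xi)-O(1)$.

By comparison, the certificate of [15] requires $\beta\ge2\log_2n$. On clauses of equal size it also requires $mn\beta\varepsilon=O(\delta)$.

### 6.1 Sampling Rates

We say that a random integer $N\in\{0,\dots,n\}$ has *rate $[a^-,a^+]$* at $(n,p)$ if

$$\mathbb E(1+z)^N\le\begin{cases}\exp(za^+np)&\text{for }0\le z\le1,\\ \exp(za^-np)&\text{for }-1<z\le0.\end{cases}$$

An exact Binomial sample has rate $[1,1]$, including when $p=1$.

**Lemma 7.** *An admissible call has rate $[e^{-2\eta},e^{2\eta}]\subseteq[\frac12,2]$. If $np\le1$, it also has rate $[a-Cnp,\,a+Cnp]$, where*
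$$a=\frac{\tilde{\mathsf b}(1)/\tilde{\mathsf b}(0)}{\mathsf b(1)/\mathsf b(0)}.$$

*Proof.* Define $p^\pm$ by $p^\pm/(1-p^\pm)=e^{\pm2\eta}p/(1-p)$. By the definition of $\eta$, both $\mathsf b_{n,p^+}/\tilde{\mathsf b}$ and $\tilde{\mathsf b}/\mathsf b_{n,p^-}$ are nondecreasing in $k$. Hence $\tilde{\mathsf b}$ lies between these two Binomial laws in stochastic order. The first claim follows from $(1+zp^\pm)^n\le e^{znp^\pm}$, $p^+\le e^{2\eta}p$ and $p^-\ge e^{-2\eta}p$.

For the second claim, write $\mathbb E(1+z)^N=1+zg(z)$, where $g(z)=\sum_k\tilde{\mathsf b}(k)\sum_{i<k}(1+z)^i$. Then

$$\tilde{\mathsf b}(1)\le g(z)\le\tilde{\mathsf b}(1)+\sum_{k\ge2}2^k\tilde{\mathsf b}(k).$$

Since $\tilde{\mathsf b}(k)\le2(np)^k/k!$, the last sum is $O((np)^2)$, and $\tilde{\mathsf b}(0)=1-O(np)$. Also $\tilde{\mathsf b}(1)=a\,\tilde{\mathsf b}(0)\,np/(1-p)$. Thus $g(z)=np\,(a+O(np))$, and $1+x\le e^x$ finishes the proof. ∎

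### 6.2 What the Counter Computes

The algorithm is at *level* $j$ when $p=2^{-j}$. Give each element inserted at level $j$ an independent *height*, which is at least $J$ with probability $2^{j-J}$ for each $J\ge j$. Discard the element when the level exceeds its height. This does not change the law of the algorithm.

Suppose that call $h$, given the past, has a rate $[a_h^-,a_h^+]\subseteq[\frac12,2]$ that is determined by the past. Fix a step $i$ and a level $J$ with $2^{-J}\ge1/Z$. We use the following notation.

- $d_h$ is the number of assignments whose last satisfied clause among the first $i$ is $\varphi_h$.
- $S^\pm=\sum_{h\le i}d_ha_h^\pm$.
- $\mathcal E$ is the event that the first $i$ calls are made at levels at most $J$.
- $Y$ is the number of bucket elements of height at least $J$ just after the $i$-th insertion.

**Lemma 8.** *For $M>0$ and $0<z<1$,*
$$\Pr[\mathcal E,\ 2^{-J}S^+\le M,\ Y\ge(1+z)M]\le e^{-z^2M/3},$$
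$$\Pr[\mathcal E,\ 2^{-J}S^-\ge M,\ Y\le(1-z)M]\le e^{-z^2M/2}.$$

*Proof.* Suppose that call $h$ is made at level $j\le J$. Among the $d_h$ assignments belonging to step $h$, let $H$ be the number inserted, and let $Y_h$ be the number inserted with height at least $J$.

Given $N_h$, the variable $H$ is hypergeometric. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [5, Theorem 4]. Hence, given the past and $N_h$,

$$\mathbb E(1\pm z)^{Y_h}=\mathbb E(1\pm z2^{j-J})^H\le(1\pm z2^{j-J}d_h/n_h)^{N_h}.$$

Averaging over $N_h$ bounds this by $\exp(\pm z2^{-J}d_ha_h^\pm)$. So the running product of the factors

$$(1\pm z)^{Y_h}\exp(\mp z2^{-J}d_ha_h^\pm),$$

stopped when the level exceeds $J$, is a supermartingale. On $\mathcal E$ we have $Y=\sum_{h\le i}Y_h$. Markov's inequality now bounds the two probabilities by $\big(e^{\pm z}(1\pm z)^{-(1\pm z)}\big)^M$, which gives the stated estimates. ∎

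**Lemma 9.** *Let $Z>T$, fix numbers $Z^\pm\ge Z/4$, and take $i=m$ in the definition of $S^\pm$. With probability at least $1-\delta/2$, the algorithm keeps $p\ge1/Z$ and the following implication holds:*
$$S^-\ge Z^-\text{ and }S^+\le Z^+\quad\Longrightarrow\quad(1-\xi/4)Z^-\le\text{output}\le(1+\xi/4)Z^+.$$

*Proof.* Choose $J^*$ with $T/8<Z2^{-J^*}\le T/4$. Then $2^{-J^*}\ge1/Z$.

If the level first exceeds $J^*$ during some step, then at that step $Y>T$, while $2^{-J^*}S^+\le T/2$. By Lemma 8 with $z=1/2$, this has probability at most $me^{-T/24}$ in total.

If the final level is $J\le J^*$, the output is $2^JY$. Apply Lemma 8 with $z=\xi/4$ and $M=2^{-J}Z^\pm\ge2^{J^*-J}T/32$. Summing over $J$, the total failure probability is at most

$$me^{-T/24}+2\sum_{g\ge0}\exp(-2^g\xi^2T/1536).$$

This is at most $\delta/2$ when $C_0$ is large. ∎

### 6.3 Proof of Theorem 3

**(a)** If $Z\le T$, then $p$ stays at $1$ and the output is exact. Otherwise, Lemma 3 gives $2\eta\le\xi/4$ in every admissible call, provided that $c$ is small. Since $\sum_hd_h=Z$, Lemma 7 lets us apply Lemma 9 with $Z^\pm=e^{\pm\xi/4}Z$. The resulting interval lies inside $(1\pm\xi)Z$.

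**(b)** Take the sufficiently large integers $V$ with $\|2^qV\log2\|\ge1/4$. Since $\log2$ is irrational, they have density $1/2$. For these $V$ we have $n\beta\varepsilon=O(\xi)$, which is compatible with admissibility when $\xi_0$ is small. We also have $n\varepsilon=O(\xi/V)$.

*The bias.* For $k\in\{0,1\}$, both $l_n\ominus l_k$ and $l_{n-k}$ exceed $nV/2$. Since $\mathrm{ulp}(nV/2)=2^{-q}$, both $s(0)$ and $s(1)$ are multiples of $2^{-q}$. Define

$$\log a_0=\mathrm{err}(1)-\mathrm{err}(0)=s(1)-s(0)-V\log2.$$

This number does not depend on $p$. By the choice of $V$ and by Lemma 3,

$$4\xi\le|\log a_0|\le1/3. \tag{6}$$

Also by Lemma 3, the number $a$ in Lemma 7 equals $a_0e^{O(n\varepsilon)}$. Let $\kappa$ be a sufficiently small constant multiple of $\xi$. For large $V$, every admissible call with $np\le\kappa$ then has rate $[(1-\xi/8)a_0,(1+\xi/8)a_0]$. We use the rate $[\frac12,2]$ for all other calls.

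*Most calls have small mean.* Put $i_0=\lceil8T/\kappa\rceil$. Since $T$ grows only logarithmically in $m$, we can choose $m$, independently of $V$, so that $i_0\le\xi m/32$. Let $J_0$ be the largest level with $n2^{-J_0}>\kappa$. Then $2^{-J_0}\ge1/(mn)=1/Z$.

Suppose that the level is still at most $J_0$ after step $i_0$. In Lemma 8 with $i=i_0$ and $J=J_0$, we then have $Y\le T$. Because the clauses are disjoint, we also have $2^{-J_0}S^-\ge i_0\kappa/2\ge4T$. This event therefore has probability at most $e^{-T}\le\delta/2$.

*The output.* Outside this event, every call after the first $i_0$ has $np\le\kappa$. For $i=m$, and as long as $p\ge1/Z$, this gives

$$S^+\le\big((1+\xi/8)a_0+\xi/16\big)Z\le(1+\xi/4)a_0Z,$$
$$S^-\ge(1-\xi/32)(1-\xi/8)a_0Z\ge(1-\xi/4)a_0Z.$$

By Lemma 9, with probability at least $1-\delta$ the output lies between $(1-\xi/4)^2a_0Z$ and $(1+\xi/4)^2a_0Z$. By (6), its logarithm then differs from $\log Z$ by at least $3\xi$. So it lies outside $(1\pm\xi)Z$. ∎

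## 7 Conclusion

At logarithmic precision, the rounding term in the bound of Sarkar, Chakraborty and Meel reflects an error that the sampler really makes. In the ranges of Theorems 1 and 2, no admissible hat or log-factorial routine improves it by more than a constant factor. The room for improvement lies in how the errors are combined. They grow like the square root of the number of calls in general, and they do not accumulate in APSEst.

*Limitations and Future Work.* Our lower bounds require $\beta=O(\log n)$, and for small means they hold only for most $n$. For bounded means, a bound for every $n$ appears to require information about the binary digits of logarithms of rational numbers. The results are asymptotic, so they give no numerical bound at a fixed precision such as 53 bits.

We analyzed Algorithm 1 with deterministic rounding and the stated order of operations. Squeeze steps and acceptance tests that avoid subtracting log-factorials need separate treatment. Theorem 3(b) uses calls with small mean, which Algorithm 2 sends to BinSamp but a library may send to another method. Finally, our upper bounds use real uniform inputs. Finite random words would add an error in the tails that we have not analyzed.
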